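# Semidefinite Programming by Fixed-Size Inner Approximations: Algorithm, Convergence, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large semidefinite constraint is often replaced by diagonal dominance (DD) or scaled diagonal dominance (SDD), with a change of basis after each solve. We show that the usual Cholesky update can converge to a suboptimal value even when all iterates are positive definite. We then build the basis from the last primal solution and a running sum of dual solutions. For every finite convex objective over trace-bounded positive semidefinite matrices of order $n$, including augmented Lagrangians, this reaches relative accuracy $\epsilon$ after $O(n\log(1/\epsilon))$ SDD subproblems or $O(n^2\log(1/\epsilon))$ DD subproblems, each solved exactly. We also prove lower bounds for deterministic methods that learn about the objective only by solving such subproblems. For large $n$ and $\epsilon\le n^{-10}$, our DD count is optimal and our SDD count is optimal up to a factor $\log n$. More generally, suppose each subproblem may use $N\ge n^3$ semidefinite blocks of order $k$, with $k+\log N$ at most a small multiple of $n$. Then the optimal number of subproblems in this model is $\Theta\big(n\log(1/\epsilon)/(k+\log N)\big)$.

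## 1 Introduction

Let $n\ge2$ and $\Omega=\{X\in\mathbb S^n_+:\operatorname{tr}X\le1\}$. We study the semidefinite program (SDP)

$$p^\star=\min\{\langle C,X\rangle:\ \mathcal AX=b,\ X\in\Omega\},\tag{P}$$

where $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$. Any other trace bound reduces to this one by scaling. More generally, we study

$$F^\star=\min_{X\in\Omega}F(X)\tag{1}$$

for a closed convex function $F:\mathbb S^n\to\mathbb R\cup\{+\infty\}$. Problem (P) is the case $F=F_{\rm P}$, the linear cost plus the indicator of $\mathcal AX=b$. The subproblem of the augmented Lagrangian method is the case

$$F(X)=\mathcal L_\rho(X,y)=\langle C,X\rangle+\langle y,b-\mathcal AX\rangle+\tfrac\rho2\|b-\mathcal AX\|^2 .$$

**Applications.** Such problems arise in sum-of-squares programming, control and combinatorial optimization. In these areas it is common to replace $\mathbb S^n_+$ by the DD cone, the SDD cone or a block factor-width-two cone [3, 4]. Problem (P) then becomes a linear program (LP), a second-order cone program, or an SDP with smaller blocks.

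**Inner approximations.** A single accurate approximation of $\mathbb S^n_+$ needs superpolynomially many small pieces [12, 13], so one adapts the approximation as the computation proceeds. Ahmadi and Hall [2] use the Cholesky factor of the last solution as the next basis. They prove that the cost strictly decreases as long as the iterate is positive definite and not optimal. Block, decomposed and outer variants appear in [5, 6, 7], and [6] cautions that the procedure might not reach the optimum.

Liao and Zheng [1] cite the lack of a convergence theory for these schemes as a motivation for their bundle-based augmented Lagrangian algorithm, BALA. Its inner approximations use both primal and dual information. Its general rates are sublinear, and its linear rate needs quadratic growth and a quadratically accurate dual model. This raises a basic question: *how many inner approximations of a given size are needed to solve an SDP, and how should they be chosen?*

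**Related works.** The closest result is by Roig-Solvas and Sznaier [8]. They obtain a polynomial-time variant of [2] by interleaving its steps with centering phases that minimize logarithmic barriers. Our method has no centering phase, and all its subproblems have the original objective. Column generation [9] lets the subproblem grow. Spectral bundle methods [10] keep its size fixed, and converge linearly under strict complementarity when the bundle is large enough [11]. We know of no earlier tight bound on the number of adaptive inner approximations.

**Our contributions.** We show that the Cholesky update can fail for both DD and SDD (Theorem 1). We give a primal-dual update that converges linearly without growth, rank or complementarity assumptions (Theorem 3). We then prove lower bounds for methods that access $F$ only through subproblem solutions (Theorems 4 and 5). For finite convex $F$, the numbers of subproblems are as follows. The lower bounds shown are for deterministic methods, large $n$ and $\epsilon\le n^{-10}$.

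| Inner approximation | Our algorithm | Lower bound |
|---|---|---|
| DD in any basis | $O(n^2\log\frac1\epsilon)$ | $\Omega(n^2\log\frac1\epsilon)$ |
| SDD in any basis | $O(n\log\frac1\epsilon)$ | $\Omega(\frac n{\log n}\log\frac1\epsilon)$ |
| $N\ge n^3$ blocks of order $k$, with $k+\log N\le cn$ | $O(\frac n{k+\log N}\log\frac1\epsilon)$ | $\Omega(\frac n{k+\log N}\log\frac1\epsilon)$ |

For (P), a randomized version needs only LPs with $O(m)$ variables, and its iterates become exactly feasible under Slater's condition (Corollary 1). Inside BALA, our update makes the number of consecutive null steps logarithmic in the inverse proximal gap (Corollary 2).

All bounds count exactly solved subproblems. We do not claim a better running time than interior-point methods, and we have not optimized the constants.

**Paper organization.** Section 2 gives background and the failure result. Section 3 presents the algorithm, Section 4 its convergence, and Section 5 the lower bounds. Section 6 concludes. The longer proofs are in the appendix.

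## 2 Preliminaries

For matrices, $\|\cdot\|$ is the spectral norm. The dual of a cone $K$ is $K^*$. Logarithms are natural unless marked otherwise.

### 2.1 Inner approximations and certificates

A *$(k,N)$-cone* is a sum of at most $N$ pieces. Each piece is either a block $V\mathbb S^k_+V^{\mathsf T}$ with $V\in\mathbb R^{n\times k}$, or a ray through a positive semidefinite matrix.

The cone $\mathrm{DD}=\{X:X_{ii}\ge\sum_{j\ne i}|X_{ij}|\ \forall i\}$ is generated by the matrices $e_ie_i^{\mathsf T}$ and $(e_i\pm e_j)(e_i\pm e_j)^{\mathsf T}$, so it is a $(1,n^2)$-cone. The cone $\mathrm{SDD}$ consists of sums of positive semidefinite matrices supported on $2\times2$ principal submatrices. It is a $(2,n^2)$-cone and is invariant under positive diagonal congruence. Every block factor-width-two cone contains it.

For a closed convex cone $K\subseteq\mathbb S^n_+$, the *restricted problem* is

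$$v(K)=\min\{F(X):X\in K\cap\Omega\}\in\mathbb R\cup\{+\infty\}.\tag{2}$$

A *certificate* for (2) is a nonzero $Z\in K^*$ such that

$$\langle Z,X\rangle\le0\quad\text{for all }X\in\mathbb S^n\text{ with }\operatorname{tr}X\le1\text{ and }F(X)<v(K).\tag{3}$$

A certificate always exists. The matrices $X$ in (3) form a convex set disjoint from $K$. If this set is nonempty, separate it from $K$; otherwise take $Z=I$.

Certificates are the usual dual outputs of a solver.

- For $F_{\rm P}$, take the slack $Z=C-\mathcal A^*y+\zeta I\in K^*$ of a dual solution with $\zeta\ge0$ and $\langle b,y\rangle-\zeta=v(K)$. If (2) is infeasible, a Farkas certificate serves instead.
- For finite $F$, let $\hat X$ solve (2). Choose $G\in\partial F(\hat X)$ such that $\hat X$ minimizes $\langle G,\cdot\rangle$ on $K\cap\Omega$, and take $Z=G-\langle G,\hat X\rangle I$. Since $0\in K$, we have $\langle G,\hat X\rangle\le0$. Testing on trace-one elements of $K$ gives $Z\in K^*$.

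Both displayed slacks satisfy $\langle Z,X\rangle\le F(X)-v(K)$ whenever $\operatorname{tr}X\le1$. If such a slack is zero, the set in (3) is empty and we use $Z=I$.

### 2.2 BALA and its null steps

Let $g(y)=-\min_\Omega\mathcal L_0(\cdot,y)$. At a center $y$, BALA [1] minimizes $\mathcal L_\rho(\cdot,y)$ over a closed convex set $\Omega_t\subseteq\Omega$. From the solution $X_t$ it forms $z=y+\rho(b-\mathcal AX_t)$. With $g_t(z)=-\min_{\Omega_t}\mathcal L_0(\cdot,z)$ and a fixed $\beta\in(0,1)$, it moves the center to $z$ if

$$g(y)-g(z)\ge\beta\,(g(y)-g_t(z)).\tag{4}$$

Otherwise the step is a *null step*. The next set must contain a minimizer of $\mathcal L_0(\cdot,z)$ over $\Omega$, and after a null step it must also contain $X_t$.

### 2.3 Our motivation: the Cholesky update can fail

Fix $\mathcal K\in\{\mathrm{DD},\mathrm{SDD}\}$. The iteration of [2] starts with $U_1=I$ and solves (2) for $F_{\rm P}$ over $U_t\mathcal KU_t^{\mathsf T}$. It then lets $U_{t+1}$ be the lower triangular Cholesky factor of the solution.

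A singular iterate confines all later iterates to a proper face. The following result shows that the method can also fail without singular iterates.

**Theorem 1 (Failure of the Cholesky update).** *For DD with $n=4$, and for SDD with $n=6$, there is an instance of (P) with the following properties. Every restricted problem has a unique solution, every iterate is positive definite, and the costs decrease to a limit strictly larger than $p^\star$.*

Appendix A gives the instances. Muramatsu [18] found a failure of a similar kind for affine scaling.

## 3 A Primal-dual Change of Basis

### 3.1 A conceptual idea

By (3), every point better than the current solution has a nonpositive inner product with every past certificate. Let $H$ be the identity plus a nonnegative combination of these certificates. Then all better points of $\Omega$ lie in

$$\{X\succeq0:\langle H,X\rangle\le1\}.$$

If $H\succ0$, this set is a copy of $\Omega$ in another basis, and it shrinks as $\det H$ grows. We therefore work in a basis in which $H=I$. An orthogonal factor remains free, and we use it to diagonalize the last primal solution.

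The determinant argument goes back to projective and rescaling methods [14, 15]. The passage from volume to accuracy is that of cutting-plane methods [16]. Averaging dual solutions is a known stabilization of column generation [17].

### 3.2 Our algorithm

**Algorithm 1.** Fix a closed convex *template* cone $\mathcal K\subseteq\mathbb S^n_+$. Set $H_1=I$ and choose any $X_0\in\Omega$. For $t=1,2,\dots$, perform three steps.

**Step a) Choosing the basis.** Compute a factorization $H_t=RR^{\mathsf T}$ and an eigendecomposition $R^{\mathsf T}X_{t-1}R=Q\Lambda Q^{\mathsf T}$. Put $U_t=R^{-\mathsf T}Q$, so that

$$U_t^{\mathsf T}H_tU_t=I,\qquad X_{t-1}=U_t\Lambda U_t^{\mathsf T}.\tag{5}$$

**Step b) Solving the restricted problem.** Solve (2) over $K_t=U_t\mathcal KU_t^{\mathsf T}+\mathbb R_+X_{t-1}$. Obtain a minimizer $X_t$ and any certificate $Z_t$. If the optimal value is $+\infty$, put $X_t=0$.

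**Step c) Aggregating the dual information.** If $Z_t\succeq0$, stop and keep $X_t$ as all later iterates. Otherwise set $H_{t+1}=H_t+\alpha_tZ_t$, where $\alpha_t\ge0$ maximizes the determinant subject to $H_{t+1}\succ0$.

Since $X_{t-1}\in K_t$, the values $F(X_t)$ never increase. For DD, SDD and block factor-width-two templates, the extra ray is redundant by (5). The subproblems then have exactly the form used in [2, 5].

**Remark 1.** If $\mathcal K=\mathrm{SDD}$ and $X_{t-1}\succ0$, then $U_t\Lambda^{1/2}$ is a square-root factor of $X_{t-1}$ and generates the same cone as $U_t$. In this case Algorithm 1 differs from [2] only in which factor of the last iterate it uses.

## 4 Convergence Guarantees

### 4.1 Progress of one step

Define the *gain* of a matrix and of a template by

$$\Gamma(Z)=\sup\{\log\det(I+\alpha Z):\alpha\ge0,\ I+\alpha Z\succ0\},\qquad\gamma(\mathcal K)=\inf_{Z\in\mathcal K^*\setminus\{0\}}\Gamma(Z).$$

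Both are nonnegative. Since $U_t^{\mathsf T}Z_tU_t\in\mathcal K^*$, equation (5) gives

$$\log\det H_{t+1}-\log\det H_t=\Gamma(U_t^{\mathsf T}Z_tU_t)\ge\gamma(\mathcal K).\tag{6}$$

**Lemma 1 (Classical templates).** *We have $\gamma(\mathrm{DD})\ge0.4/n$. Every template that contains SDD has $\gamma(\mathcal K)\ge0.3$.*

Random blocks give a gain that grows with their order and their number.

**Theorem 2 (Random templates).** *There is an absolute constant $C_0$ with the following property. Let $\mathcal V\subseteq\mathbb S^n$ be a subspace of dimension at most $d$, and let $N\ge C_0d\log(2k)$. Let $\mathcal K=\sum_{l=1}^NG_l\mathbb S^k_+G_l^{\mathsf T}$, where the $G_l\in\mathbb R^{n\times k}$ are independent standard Gaussian matrices. With probability at least $1-2^{-d}$,*

$$\Gamma(Z)\ge\frac{k+\log(N/d)}{252}\qquad\text{for all nonzero }Z\in\mathcal K^*\cap\mathcal V.$$

The proofs are in Appendices B.1 and B.2. Taking $\mathcal V=\mathbb S^n$ yields one fixed template that works for all problems and all iterations.

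### 4.2 Linear convergence

**Theorem 3 (Linear convergence).** *Let $0<\gamma\le\gamma(\mathcal K)$. Suppose $F$ is finite at a positive definite $X^\circ\in\Omega$, and put $\kappa=1/(n(\det X^\circ)^{1/n})$. For every $T>(n/\gamma)\log\kappa$, Algorithm 1 satisfies*

$$F(X_T)-F^\star\le\kappa\,e^{-\gamma T/n}\,\big(F(X^\circ)-F^\star\big).$$

*For finite $F$, one may take $X^\circ=I/n$ and $\kappa=1$. The bound remains true if each $K_t$ is enlarged to a closed convex cone in $\mathbb S^n_+$.*

*Proof.* Let $X^\star$ solve (1). For $\theta\in(0,1]$, the matrix $Y_\theta=(1-\theta)X^\star+\theta X^\circ$ is positive definite and satisfies

$$F(Y_\theta)\le F^\star+\theta(F(X^\circ)-F^\star).$$

If the algorithm stops at step $t$, then $\langle Z_t,Y_\theta\rangle>0$. By (3), $F(X_t)\le F(Y_\theta)$ for every $\theta$, so $X_t$ is optimal.

Otherwise, suppose $F(Y_\theta)<F(X_T)$. Monotonicity and (3) give $\langle Z_t,Y_\theta\rangle\le0$ for all $t\le T$. By the arithmetic-geometric mean inequality,

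$$1\ge\operatorname{tr}Y_\theta\ge\langle H_{T+1},Y_\theta\rangle\ge\theta\langle H_{T+1},X^\circ\rangle\ge\frac\theta\kappa(\det H_{T+1})^{1/n}.$$

By (6), $\log\det H_{T+1}\ge\gamma T$. Hence $F(X_T)\le F(Y_\theta)$ whenever $\kappa e^{-\gamma T/n}<\theta\le1$. Let $\theta$ decrease to the left endpoint. Enlarging $K_t$ only shrinks $K_t^*$, so it preserves (6). ∎

The algorithm does not need to know $X^\circ$. Let $D$ be the diameter of $\mathcal A\Omega$.

**Corollary 1 (Semidefinite programs).** *Let $\|C\|\le1$, $0<\epsilon\le1$ and $0<\gamma\le\gamma(\mathcal K)$.*

1. *Suppose (P) has a feasible $X^\circ\succ0$, and use $F=F_{\rm P}$. For $T\ge\frac n\gamma\log\frac{2\kappa}\epsilon$, the iterate $X_T$ is feasible and $\langle C,X_T\rangle\le p^\star+\epsilon$.*
2. *Suppose only that (P) is feasible, and use $F=\mathcal L_\rho(\cdot,0)$ with $\rho=6/\epsilon^2$. For $T\ge\frac n\gamma\log\frac{2+3D^2}{\epsilon^3}$, we have $\langle C,X_T\rangle\le p^\star+\epsilon$ and $\|\mathcal AX_T-b\|\le\epsilon$.*
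3. *Suppose instead that the template of Theorem 2 is redrawn at each iteration, with $d=m+2$. Then both statements hold with $\gamma=(k+\log(N/d))/1008$, with probability at least $1-e^{-T/8}$.*

With $k=1$, a strictly feasible instance of (P) is thus solved by $O(n\log(2\kappa/\epsilon))$ LPs, each with $O(m)$ variables.

**Corollary 2 (Null steps of BALA).** *Let $0<\gamma\le\gamma(\mathcal K)$. At each center $y$ of BALA, restart Algorithm 1 with $F=\mathcal L_\rho(\cdot,y)$. Add to each $K_t$ the ray through the minimizer of $\mathcal L_0$ that BALA requires, and use $\Omega_t=K_t\cap\Omega$. Suppose the proximal gap $\Delta=g(y)+F^\star$ is positive, and put $\delta=(1-\beta)\Delta$. Then any run of $T\ge1$ null steps at this center satisfies*

$$T\le\frac n\gamma\log\left(\frac{2(F(I/n)-F^\star)}{\delta}\max\Big\{1,\frac{\rho D^2}\delta\Big\}\right).$$

The general null-step bound from [19], on which [1] relies, is of order $1/\Delta$. Both corollaries are proved in Appendix B.3.

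## 5 Lower Bounds

Let $\mathcal F$ be the class of convex functions $F:\mathbb S^n\to\mathbb R$ with $|F(X)-F(0)|\le1$ on $\Omega$.

An *inner approximation method* chooses cones one after another. For each cone it is told the optimal value of (2), all minimizers, and the subdifferential of $F$ at each minimizer. It has no other access to $F$. It may compute without limit and may finally output any point of $\Omega$. It *succeeds* if this point has value at most $F^\star+\epsilon$.

Algorithm 1 is such a method, and the basis updates of [2, 5] use only this information. All primal and dual solutions are revealed, so the bounds below do not depend on how a solver breaks ties.

**Theorem 4 (DD cones).** *Let $n\ge528$ and $0<\epsilon\le n^{-10}$. A deterministic method that uses only cones $U\,\mathrm{DD}\,U^{\mathsf T}$ with $U\in\mathbb R^{n\times n}$, and succeeds on all of $\mathcal F$, needs more than*

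$$\frac{\lfloor n/528\rfloor^2}{144}\log\frac1\epsilon$$

*subproblems in the worst case.*

**Theorem 5 (General cones).** *Let $N\ge n$, $k+\log N\le n/(2\cdot10^5)$ and $0<\epsilon\le1/n$. A deterministic method that uses $(k,N)$-cones, and succeeds on all of $\mathcal F$, needs more than*

$$\frac{n\log(1/\epsilon)}{4\cdot10^5\,(k+\log N)}$$

*subproblems in the worst case. If $\log(1/\epsilon)\le N$, the same holds for randomized methods with success probability at least $1/2$.*

The proofs are in Appendix C. The hard objectives are maxima of affine functions, so the hard instances are SDPs with inequality constraints. We do not claim these bounds for quadratic objectives.

Together with Lemma 1 and Theorem 3, these theorems give the first two rows of the table in Section 1. The third row is the following statement.

**Corollary 3 (Optimal trade-off).** *There is an absolute constant $c>0$ with the following property. Let $N\ge n^3$, $k+\log N\le cn$ and $0<\epsilon\le1/n$. The least worst-case number of subproblems with which a deterministic method using $(k,N)$-cones succeeds on $\mathcal F$ is*

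$$\Theta\!\left(\frac{n\log(1/\epsilon)}{k+\log N}\right).$$

*Algorithm 1 with a suitable fixed template attains this order.*

*Proof.* Theorem 5 gives the lower bound. A small $c$ forces $n$ to be large, so $N-1\ge C_0n^2\log(2k)$ and $\log((N-1)/n^2)\ge\frac14\log N$. Theorem 2 with $\mathcal V=\mathbb S^n$ and $d=n^2$ then provides a template with $N-1$ blocks and gain at least $(k+\log N)/1008$. The ray in Step b is the last piece. Apply Theorem 3 with $X^\circ=I/n$. ∎

## 6 Conclusion

The Cholesky change of basis can converge to a suboptimal value. Adding one aggregated dual matrix gives linear convergence with subproblems of the same size. In the model and parameter ranges of Section 5, the resulting count is optimal for DD and for general block approximations. For SDD, a factor $\log n$ separates our bounds. Inexact solves, and bases that preserve sparsity, remain to be studied.

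## Appendix

**Organization.**

- Appendix A constructs the instances of Theorem 1.
- Appendix B completes the proofs for Section 4.
- Appendix C proves the lower bounds.

## A Failure of the Cholesky update on two-dimensional instances

Each instance is built from a block diagonal, lower triangular matrix $M(x)$, a positive diagonal matrix $E$, and a number $\tau\in(0,1)$. Every block of $M(x)$ has the form $I+(1-x)vw^{\mathsf T}$ with $w^{\mathsf T}v=-1$. Hence $M(s)M(x)=M(sx)$.Define $X(x,d)$ by expanding $M(x)EM(x)^{\mathsf T}$ and replacing $x^2$ by $d$. Comparing coefficients gives

$$M(s)X(x,d)M(s)^{\mathsf T}=X(sx,s^2d).\tag{7}$$

The problem is to minimize $x+d$ subject to $X(x,d)\succeq0$. For each template we verify that

$$X(\tau,\tau^2)\in\mathcal K,\qquad X(x,d)\in\mathcal K\ \Longrightarrow\ x\ge\tau\text{ and }d\ge\tau^2.\tag{8}$$

**The DD instance.** Take $\tau=1/2$, $E=I$ and

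$$M(x)=\begin{pmatrix}1&0\\2(1-x)&x\end{pmatrix}\oplus\begin{pmatrix}1&0\\1-x&x\end{pmatrix}.$$

Then $X(\tau,\tau^2)=\begin{pmatrix}1&1\\1&5/4\end{pmatrix}\oplus\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix}$ is DD. Dominance in the first row of $X(x,d)$ gives $x\ge1/2$. Dominance in the last row gives $1-2x+2d\ge1-x$, so $d\ge x/2\ge1/4$.

**The SDD instance.** Take $\tau=3/4$, $E=\operatorname{diag}(3,2,1,32,9,9)$ and

$$M(x)=\begin{pmatrix}1&0&0\\2(1-x)&x&0\\2(1-x)&x-1&1\end{pmatrix}\oplus\begin{pmatrix}x&0&0\\\frac32(1-x)&1&0\\\frac32(1-x)&0&1\end{pmatrix}.$$

Then

$$X(\tau,\tau^2)=\frac38\begin{pmatrix}8&4&4\\4&5&1\\4&1&5\end{pmatrix}\oplus\frac92\begin{pmatrix}4&2&2\\2&3&1\\2&1&3\end{pmatrix}$$

is DD, hence SDD. Let $Z=2I_3-\mathbf 1\mathbf 1^{\mathsf T}$. The matrices $Z\oplus0$ and $0\oplus Z$ have positive semidefinite $2\times2$ principal submatrices, so they lie in $\mathrm{SDD}^*$. Their inner products with $X(x,d)$ are $24x-18$ and $32(7d-6x)+18$. Nonnegativity of both gives $x\ge3/4$ and $d\ge9/16$.

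**Proof of Theorem 1.** In both cases $(x,d)\mapsto X(x,d)$ is affine and injective, and its image does not contain $0$. The problem therefore has affine constraints and a linear cost in $X$. Divide $X$ by a constant so that $\operatorname{tr}X(x,x^2)<1$ for $|x|\le1$. This gives an instance of (P).

For $s>0$, the matrix $X(s,s^2)$ is positive definite, and its Cholesky factor is a multiple of $M(s)E^{1/2}$. In both cases this factor generates the cone $M(s)\mathcal KM(s)^{\mathsf T}$. For $s\in(0,1]$, equations (7) and (8) show that the unique minimizer over this cone is $X(s\tau,s^2\tau^2)$.

Since $M(1)=I$, the iterates are $X(\tau^t,\tau^{2t})$, and their costs decrease to $0$. The feasible point $X(-1/2,1/4)$ has cost $-1/4$. ∎

## B Missing proofs in Section 4

### B.1 Proof of Lemma 1

Suppose $\|Z\|_F=1$ and $\operatorname{tr}Z\ge\sigma$ with $\sigma\in(0,1]$. For $0\le\alpha<1$, the series of the logarithm gives

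$$\log\det(I+\alpha Z)\ge\alpha\sigma-\sum_{j\ge2}\frac{\alpha^j}j=\alpha\sigma+\alpha+\log(1-\alpha).$$

Taking $\alpha=\sigma/(1+\sigma)$ yields

$$\Gamma(Z)\ge\sigma-\log(1+\sigma)=\sigma^2\int_0^1\frac{s\,ds}{1+s\sigma}\ge(1-\log2)\sigma^2\ge0.3\sigma^2.$$

Matrices in $\mathrm{SDD}^*$ and $\mathrm{DD}^*$ have nonnegative diagonals. If $Z\in\mathrm{SDD}^*$, then $Z_{ij}^2\le Z_{ii}Z_{jj}$, so we may take $\sigma=1$. If $Z\in\mathrm{DD}^*$, then $|Z_{ij}|\le(Z_{ii}+Z_{jj})/2$. This gives $\|Z\|_F^2\le\frac{n+1}2(\operatorname{tr}Z)^2$, so we may take $\sigma^2=2/(n+1)\ge4/(3n)$. ∎

### B.2 Proof of Theorem 2

We begin with a standard moment estimate. A nonzero centered variable $Y$ with $\mathbb EY^4\le B(\mathbb EY^2)^2$ satisfies

$$\mathbb P(Y<0)\ge1/(4B).\tag{9}$$

Indeed, Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2/B)^{1/2}$. On the other hand, $\frac12\mathbb E|Y|=\mathbb E[-Y;Y<0]\le(\mathbb EY^2\,\mathbb P(Y<0))^{1/2}$.

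For a centered Gaussian quadratic form $Y=\sum a_i(\xi_i^2-1)$, we have $\mathbb EY^2=2\sum a_i^2$ and $\mathbb EY^4=48\sum a_i^4+12(\sum a_i^2)^2$. So $B=15$ works. For any polynomial of degree at most six in Gaussian variables, hypercontractivity [20] allows $B=9^6$.

The key step is that a random block detects any matrix of small gain.

**Lemma 2.** *Let $Z\not\succeq0$, and let $\pi=\mathbb P(G^{\mathsf T}ZG\not\succeq0)$ for a standard Gaussian $G\in\mathbb R^{n\times k}$.*

1. *We have $\Gamma(Z)\ge\frac1{30}\log\frac1{164\pi}$.*
2. *If $k>6\Gamma(Z)+3$, then $\pi\ge9^{-6}/4$.*

*Proof.* If $\operatorname{tr}Z\le0$, then (9) applied to one column of $G$ gives $\pi\ge1/60$, and both claims hold.

Otherwise the supremum defining $\Gamma=\Gamma(Z)$ is attained at some $\alpha>0$. After scaling and rotating, we may assume $\alpha=1$ and $Z=\operatorname{diag}(z_i)$. Then $z_i>-1$, and stationarity gives

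$$\sum_i\frac{z_i}{1+z_i}=0,\qquad\Gamma=\sum_i\phi(z_i),\qquad\phi(z)=\log(1+z)-\frac z{1+z}.\tag{10}$$

*Claim 1.* Put $\Sigma=(I+Z)^{-1}$. By (10), $\langle Z,\Sigma\rangle=0$ and $\operatorname{tr}\Sigma=n$. The relative entropy of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,I)$ is therefore $\Gamma/2$.

The event $x^{\mathsf T}Zx<0$ has probability $p\ge1/60$ under the first law, by (9). It has probability at most $\pi$ under the second law. The data-processing inequality gives

$$\Gamma/2\ge p\log\frac p\pi+(1-p)\log(1-p)\ge p\log\frac p{e\pi}.$$

Since $60e<164$, this proves the claim when $\pi<1/164$. The claim is trivial otherwise.

*Claim 2.* Let $J$ be the number of indices with $z_i>1$. Let $Z'$ be the diagonal matrix on the remaining indices, and write $\sum'$ for sums over them. Put $Q=\sum'z_i^2/(1+z_i)$, which is positive. On $(-1,1]$,

$$(1+z)\phi(z)=z^2\int_0^1\frac{1-s}{1+sz}\,ds\ge\frac{z^2}3.$$

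For $z>1$, we have $\phi(z)\ge\phi(1)\ge1/6$. Hence $2Q+J\le6\Gamma$, and $k':=k-J-1>2+2Q$.

Condition on the $J$ rows of $G$ with $z_i>1$. Multiply $G$ on the right by a matrix with $k-J$ orthonormal columns in the kernel of these rows. Those rows become zero. The other rows form a standard Gaussian matrix $[\xi,G']$, where $G'$ has $k'$ columns. Define

$$\theta_i=\sqrt{\frac{1-z_i}{1+z_i}},\qquad W=\frac{G'G'^{\mathsf T}}{k'},\qquad x=\xi+W\operatorname{diag}(\theta_i-1)\,\xi.$$

After padding with zeros, $x$ lies in the range of $G$. We have $\mathbb EW=I$ and $\mathbb E[WZ'W]=Z'+(Z'+(\operatorname{tr}Z')I)/k'$. Therefore

$$\mathbb E\,x^{\mathsf T}Z'x=\sum\nolimits'z_i\theta_i^2+\frac1{k'}\sum\nolimits'(z_i+\operatorname{tr}Z')(\theta_i-1)^2.$$

By (10), $\sum'z_i/(1+z_i)\le0$. This gives $\sum'z_i\theta_i^2\le-Q$ and $\operatorname{tr}Z'\le Q$. Also,

$$(\theta_i-1)^2=\frac{2-2\sqrt{1-z_i^2}}{1+z_i}\le\frac{2z_i^2}{1+z_i}.$$

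The mean is thus at most $-Q+2Q(1+Q)/k'<0$. Since $x^{\mathsf T}Z'x$ is a Gaussian polynomial of degree at most six, (9) shows that it is negative with probability at least $9^{-6}/4$. ∎

To make the estimate uniform in $Z$, we use two published results.

- Any $s\ge d$ polynomials of degree at most $k$ in $d$ real variables realize at most $(8eks/d)^d$ sign vectors in $\{-,0,+\}^s$. This is Warren's bound in the form given in [21].
- Consider a semialgebraic family of sets that cuts out at most $\Pi$ subsets of any $2N$ points, and let $\eta N\ge8$. The probability that $N$ independent samples all miss some member of measure greater than $\eta$ is at most $2\Pi\,2^{-\eta N/2}$ [22].

Apply these to the sets $\{G:G^{\mathsf T}ZG\not\succeq0\}$ with $Z\in\mathcal V$. A symmetric matrix of order $k$ is positive semidefinite exactly when the $k$ elementary symmetric functions of its eigenvalues are nonnegative. These are polynomials of degree at most $k$ in $Z$. Thus $\Pi\le(16ek^2N/d)^d$.

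Take $\eta=(2d/N)\log_2(64ek^2N/d)$. With probability at least $1-2\cdot4^{-d}\ge1-2^{-d}$, every $Z\in\mathcal K^*\cap\mathcal V$ has $\pi\le\eta$.

Put $u=N/(d\log(2k))\ge C_0$. Then $\eta=O((1+\log u)/u)$, uniformly in $k$. For large $C_0$ we therefore have $\eta<9^{-6}/4$, $164\eta\le u^{-1/4}$ and $\log u\ge6$.

A nonzero $Z\succeq0$ has infinite gain. For any other nonzero $Z\in\mathcal K^*\cap\mathcal V$, Lemma 2 gives $k\le6\Gamma+3$ and $\log u\le120\Gamma$. Hence

$$k+\log(N/d)\le2k+\log u\le12\Gamma+2\log u\le252\Gamma.\qquad∎$$

### B.3 Proofs of Corollaries 1 and 2

**Corollary 1.** In part 1, $F(X^\circ)-F^\star\le2$, so Theorem 3 applies directly.

In part 2, $F^\star\le p^\star\le1$ and $F(I/n)-F^\star\le2+3D^2/\epsilon^2$. Theorem 3 gives $F(X_T)\le p^\star+\epsilon$. This bounds the cost, and it also gives $\frac\rho2\|\mathcal AX_T-b\|^2\le3$.

For part 3, let $\mathcal V=\operatorname{span}(I,C,A_1,\dots,A_m)$. If some $X_t$ is optimal, we are done by monotonicity. Otherwise the set in (3) is nonempty and invariant under translations by $\mathcal V^\perp$, so $Z_t\in\mathcal V$.

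The subspace $U_t^{\mathsf T}\mathcal VU_t$ is fixed before the template is drawn. The event of Theorem 2 for this subspace thus has conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $T/4$ of these events occur, with probability at least $1-e^{-T/8}$. All gains are nonnegative, so $\log\det H_{T+1}\ge\gamma T$. This is the only property of the template used in Theorem 3. ∎

**Corollary 2.** Suppose step $T$ is null. Since $\nabla F(X_T)=C-\mathcal A^*z$, the point $X_T$ minimizes $\mathcal L_0(\cdot,z)$ over $\Omega_T$. Hence

$$-g_T(z)=\mathcal L_0(X_T,z)\ge F(X_T)\ge F^\star.$$

The failure of (4) then gives

$$\max_{X\in\Omega}\langle\nabla F(X_T),X_T-X\rangle=g(z)-g_T(z)>(1-\beta)(g(y)-g_T(z))\ge\delta.$$

Moving from $X_T$ toward a maximizer shows that $F(X_T)-F^\star\ge\theta\delta-\theta^2\rho D^2/2$ for all $\theta\in[0,1]$. Therefore

$$F(X_T)-F^\star\ge\frac{\delta}{2\max\{1,\rho D^2/\delta\}}.$$

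Compare this with Theorem 3 for $X^\circ=I/n$. ∎

## C Missing proofs in Section 5

### C.1 Hiding the later constraints

We use a maximum of affine functions whose pieces are revealed one at a time, as in [16, 23]. The offsets are chosen so that even exact minimization over a cone reveals no later piece.

**Lemma 3.** *Let $\mu\in(0,1]$, and let $Z_1,\dots,Z_T\in\mathbb S^n$ have norm at most $1$. Define*

$$\eta_j=\epsilon(\mu/4)^{T-j},\qquad F_j(X)=\max_{i\le j}\big(\langle Z_i,X\rangle-\eta_i\big),\qquad F=F_T\in\mathcal F.$$

*Run a method, answering its $j$th query $K_j$ with the function $F_j$. Suppose that*

1. *$Z_j-\mu I\in K_j^*$ for every $j$;*
2. *some $\bar X\in\Omega$ has $\langle Z_j,\bar X\rangle<-2\epsilon$ for every $j$.*

*Then this run is the run of the method on $F$, and no set $K_j\cap\Omega$ contains a point of value at most $F^\star+\epsilon$.*

*Proof.* Let $X$ minimize $F_j$ over $K_j\cap\Omega$. Then

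$$\mu\operatorname{tr}X-\eta_j\le F_j(X)\le F_j(0)<0.$$

So $\operatorname{tr}X\le\eta_j/\mu$ and $F_j(X)\ge-\eta_j$. For $i>j$,

$$\langle Z_i,X\rangle-\eta_i\le\eta_j/\mu-4\eta_j/\mu<-\eta_j.$$

Hence $F=F_j$ near every such $X$. Since $F\ge F_j$, both functions have the same restricted value, the same minimizers, and the same subdifferentials there. Finally, $F\ge-\eta_j\ge-\epsilon$ on $K_j$, while $F^\star\le F(\bar X)<-2\epsilon$. ∎

In both theorems, any output point lies in an admissible cone. We count that cone as query $T$. It therefore suffices to satisfy Lemma 3 when $T-1$ is the integer part of the claimed bound.

### C.2 Proof of Theorem 4

Put $r=\lfloor n/528\rfloor$, $\lambda=\epsilon^{1/3}$ and $\mu=\epsilon$. Give $\mathbb R^{n\times r}$ the standard Gaussian measure. The initial *candidates* are the matrices $G$ with $\|G\|_F^2\le n^2/2$. They have measure at least $1/2$, by Markov's inequality. Each candidate defines $X_G=\lambda I+GG^{\mathsf T}$, with $\operatorname{tr}X_G\le n^2$.

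Say that $Z$ *retains* $G$ if

$$\langle Z,X_G\rangle/\operatorname{tr}X_G\le-\lambda^{3/2}/(2n^4).\tag{11}$$

For each query $K=U\,\mathrm{DD}\,U^{\mathsf T}$, we find $Z\in K^*$ with $\|Z\|\le1/2$ that retains a constant fraction of the remaining candidates.

If $U$ is singular, take a unit vector $p\in\ker U^{\mathsf T}$. Then $Z=-pp^{\mathsf T}/2$ retains all candidates. Assume from now on that $U$ is invertible, and let $p_i^{\mathsf T}$ be the rows of $U^{-1}$.

**Random cuts.** Let $\sigma_{il}=\min\{1,n\|p_i\|/(\sqrt\lambda\|p_l\|)\}$. For a uniform index $i$ and independent uniform signs $s_l$, put

$$w=p_i+\sum_{l\ne i}s_l\sigma_{il}p_l,\qquad Z=\frac{\sqrt\lambda}{4n^2\|p_i\|^2}\,(p_iw^{\mathsf T}+wp_i^{\mathsf T}).$$

Dominance in row $i$ gives $Z\in K^*$. Since $\|w\|\le n^2\|p_i\|/\sqrt\lambda$, we have $\|Z\|\le1/2$.

Fix a candidate $G$ and write $Y_{il}=p_i^{\mathsf T}X_Gp_l$. Call $i$ *good* if $\sum_{l\ne i}\sigma_{il}^2Y_{il}^2\ge16Y_{ii}^2$. The sum $S=\sum_{l\ne i}s_l\sigma_{il}Y_{il}$ is symmetric and satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. For a good $i$, the Paley–Zygmund inequality gives $\mathbb P(S\le-2Y_{ii})\ge3/32$. On this event,

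$$p_i^{\mathsf T}X_Gw\le-Y_{ii}\le-\lambda\|p_i\|^2,$$

which implies (11).

Call $G$ *exceptional* if fewer than half of the indices are good. Every other candidate is retained with probability at least $3/64$.

**Exceptional candidates are rare.** Let $G$ be exceptional, and let $B$ be its set of indices that are not good. Then $|B|\ge n/2\ge264r$. Define the unit vectors $y_i=X_G^{1/2}p_i/\sqrt{Y_{ii}}$.

If $Y_{ll}\ge Y_{ii}$, then $\sigma_{il}^2Y_{ll}\ge Y_{ii}$. This is immediate when $\sigma_{il}=1$, and otherwise follows from $\lambda I\preceq X_G\preceq n^2I$. For such a pair, $\langle y_i,y_l\rangle^2\le\sigma_{il}^2Y_{il}^2/Y_{ii}^2$. Charging each pair to its index with the smaller diagonal entry gives

$$\Big\|\sum_{i\in B}y_iy_i^{\mathsf T}\Big\|_F^2\le33|B|.$$

For any subspace $\mathcal E$ of dimension at most $2r$, with orthogonal projector $P_{\mathcal E}$, it follows that

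$$\sum_{i\in B}\|P_{\mathcal E}y_i\|^2\le\sqrt{66r|B|}\le|B|/2.$$

Hence some $i$ has $\operatorname{dist}^2(y_i,\mathcal E)\ge1/2$. If $\mathcal E$ contains the range of $G$, then $X_G^{1/2}p_i-\sqrt\lambda\,p_i\in\mathcal E$. This index then satisfies

$$\|G^{\mathsf T}p_i\|^2\le Y_{ii}\le2\lambda\operatorname{dist}^2(p_i,\mathcal E).$$

Apply this $r$ times, starting from $\mathcal E=\operatorname{range}G$ and adding each chosen $p_i$ to $\mathcal E$. We obtain distinct indices $i_1,\dots,i_r$ with

$$\|G^{\mathsf T}p_{i_l}\|\le\sqrt{2\lambda}\,d_l,\qquad d_l=\operatorname{dist}\big(p_{i_l},\operatorname{span}(p_{i_1},\dots,p_{i_{l-1}})\big).$$

Now fix an index sequence and let $G$ be standard Gaussian. Given the earlier products, $G^{\mathsf T}p_{i_l}$ is Gaussian with covariance $d_l^2I_r$. Each inequality therefore has conditional probability at most $(2\sqrt\lambda)^r$. A union bound over sequences shows that the exceptional candidates have measure at most

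$$n^r(2\epsilon^{1/6})^{r^2}\le\epsilon^{r^2/18}=:\xi.$$

Here we used $n\le\epsilon^{-1/10}$ and $2\le n^{1/9}\le\epsilon^{-1/90}$.

**The adversary.** Suppose the remaining candidates have measure at least $2\xi$. By averaging, some cut $Z$ retains at least a fraction $3/128>e^{-4}$ of them. Keep only those candidates, and set $Z_j=Z+\epsilon I$.

This is possible at query $j$ as long as $\frac12e^{-4(j-1)}\ge2\xi$. Since $\log(1/\xi)\ge2\log4$, that condition holds whenever $j-1\le\frac{r^2}{144}\log\frac1\epsilon$.

Finally, choose a surviving $G$ and let $\bar X=X_G/\operatorname{tr}X_G$. For every $j$,

$$\langle Z_j,\bar X\rangle\le\epsilon-\sqrt\epsilon/(2n^4)<-2\epsilon.$$

Lemma 3 completes the proof. ∎

### C.3 Proof of Theorem 5

Put

$$\ell=k+\log N,\qquad\delta^2=10^5\ell/n\le\tfrac12,\qquad\theta=\sqrt{1-\delta^2},\qquad r_j=\theta^{j-1},\qquad h=\lfloor(n-1)/2\rfloor.$$

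Let $T-1=\lfloor\log(1/\epsilon)/(4\delta^2)\rfloor$. Then

$$r_T^2\ge e^{-2\delta^2(T-1)}\ge\sqrt\epsilon,\qquad\delta\ge316\sqrt\epsilon,\qquad\theta^{h+1}\le e^{-\delta^2n/4}\le1/n\le\delta/4.\tag{12}$$

**The instance.** For $j=1,\dots,T$, draw a unit vector $a_j\in\mathbb R^{n-1}$ uniformly from the orthogonal complement of the preceding $\min\{h,j-1\}$ vectors. Any $h+1$ consecutive vectors are orthonormal. Splitting a sum into such groups gives, for every $j'\geq j$,

$$\Big\|\delta\sum_{i=j}^{j'}r_ia_i\Big\|\le\frac{r_j}{1-\theta^{h+1}}\le2r_j.\tag{13}$$

Let $c_j=\delta\sum_{i<j}r_ia_i$, so $\|c_j\|\le2$. For $x=(x_0,w)\in\mathbb R\times\mathbb R^{n-1}$, put

$$u_j(x)=w-x_0c_j,\qquad s_j(x)=r_j^2x_0^2+\|u_j(x)\|^2.$$

Then $r_T^2\|x\|^2/6\le s_j(x)\le6\|x\|^2$. Define $Z_j\in\mathbb S^n$ by

$$7\,x^{\mathsf T}Z_jx=\frac\delta{10}s_j(x)-2r_jx_0\langle a_j,u_j(x)\rangle.$$

This matrix depends only on $a_1,\dots,a_j$, and $\|Z_j\|\le1$.

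**A common solution.** Let $\bar x=(1,c_{T+1})$, so $\|\bar x\|^2\le5$. By (12), (13) and orthogonality,

$$\|u_j(\bar x)\|\le2r_j,\qquad\langle a_j,u_j(\bar x)\rangle\ge r_j(\delta-2\theta^{h+1})\ge\delta r_j/2.$$

Thus $7\bar x^{\mathsf T}Z_j\bar x\le-\delta r_j^2/2$. The matrix $\bar X=\bar x\bar x^{\mathsf T}/\|\bar x\|^2$ satisfies

$$\langle Z_j,\bar X\rangle\le-\delta r_T^2/70<-2\epsilon.$$

This is condition 2 of Lemma 3.

**Validity of the cuts.** Take $\mu=\delta r_T^2/840$. In the run of Lemma 3, the cone $K_j$ depends only on $a_1,\dots,a_{j-1}$ and the random seed of the method. Associate a subspace $\mathcal E$ of dimension at most $k$ with each piece of $K_j$:

- For a block $V\mathbb S^k_+V^{\mathsf T}$, take $\mathcal E=u_j(\operatorname{range}V)$.
- For a ray through $\sum_lx^l(x^l)^{\mathsf T}$, take the span of $e=\sum_lr_jx_0^lu_j(x^l)$. Note that $2\|e\|\le\sum_ls_j(x^l)$.

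Suppose $\|P_{\mathcal E}a_j\|\le\delta/20$ for all these subspaces. On every piece, the cross term in $Z_j$ then has absolute value at most half of the first term. Hence $\langle Z_j,X\rangle\ge\mu\operatorname{tr}X$ on $K_j$, which is condition 1 of Lemma 3.

It remains to bound the probability of this event. Given the past, $a_j$ is uniform on the unit sphere of a space of dimension $n'\ge n/3$. A 1-Lipschitz function on this sphere exceeds its mean by more than $s$ with probability at most $e^{-n's^2/4}$ [24]. The mean of $\|P_{\mathcal E}a_j\|$ is at most $\sqrt{3k/n}\le\delta/40$. Therefore

$$\mathbb P\big(\|P_{\mathcal E}a_j\|>\delta/20\big)\le e^{-n\delta^2/19200}\le e^{-5\ell}\le N^{-5}.$$

Condition 1 thus fails at query $j$ with conditional probability at most $N^{-4}$.

Against a deterministic method, choose each $a_j$ in turn so that condition 1 holds. Lemma 3 then gives the bound.

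For a randomized method, $\log(1/\epsilon)\le N$ implies $T\le N^2$. The method therefore succeeds on the random instance with probability at most $N^{-2}<1/2$. By averaging, the same is true for some fixed instance. ∎
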